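# Sharp Step-Size Conditions for Solving Monotone Variational Inequalities over the Fixed Point Set without Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for variational inequalities over the fixed point set of a nonexpansive mapping $T$ are often analyzed under the hypothesis $\|x^{k+1}-x^k\|=o(\lambda_k)$, which cannot be checked in advance. We study when it can be dropped for the projection-free extragradient algorithm of Dinh and Linh, with nonincreasing steps $\lambda_k\to0$. For monotone Lipschitz problems in which $T$ has a Hölder error bound, all weak cluster points of all bounded runs are solutions if and only if $\sum\lambda_k^2=\infty$. For arbitrary $T$ on a Hilbert space, and steps with $\lambda_k-\lambda_{k+1}=O(\lambda_k/k)$, the exact condition is $k\lambda_k^2\to\infty$. The same threshold governs the hybrid steepest descent method for cocoercive mappings. For arbitrary $T$ on $\mathbb R^m$, $m\ge2$, and steps $(k+1)^{-\alpha}$, the exact range is $0<\alpha\le1/2$. In the last two settings these conditions make the hypothesis automatic for bounded runs. For pseudomonotone problems, no prescribed sequence of steps gives such a guarantee.

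**Keywords:** Variational inequality, nonexpansive mapping, extragradient algorithm, hybrid steepest descent, non-ergodic convergence.

## 1. Introduction

Let $H$ be a real Hilbert space and let $A,T:H\to H$, where $T$ is nonexpansive and $C:=\mathrm{Fix}(T)\neq\emptyset$. We consider the problem:

$$\text{find } x^*\in C \text{ such that } \langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C. \tag{1}$$

Its solution set is denoted by $Sol(A,C)$. The problem arises when $T$ is easy to evaluate but the projection onto $C$ is not, as in power control for CDMA networks [1, 2]. With $S:=\frac12(I+T)$, the simplest method is

$$x^{k+1}=S(x^k-\lambda_kAx^k). \tag{2}$$

This is the hybrid steepest descent method. Its convergence theory covers strongly monotone mappings [3] and, in finite dimensions, paramonotone ones [4]. For merely monotone $A$ the iterates may cycle. Iiduka and Yamada [1] therefore average them, using square-summable steps and a further condition on the generated sequence.

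Dinh and Linh [5] proposed to avoid both averaging and square-summability by using an unprojected extragradient step [6]:

$$x^{k+1}=S\big(x^k-\lambda_kA(x^k-\lambda_kAx^k)\big),\qquad\lambda_k\to0. \tag{3}$$

For pseudomonotone Lipschitz $A$ on $\mathbb R^m$, they show that the cluster points of a bounded run solve (1), provided that

$$\|x^{k+1}-x^k\|=o(\lambda_k). \tag{4}$$

Hypotheses of this kind also appear in [2, 7, 8]. They concern the output of the algorithm, and in [5] condition (4) is checked by plotting. One would like to know which steps guarantee success beforehand.

The theory of splitting and penalty methods for monotone mappings mainly gives convergence of averages [9, 10, 11]. The recent paper [12] obtains last-iterate rates for residuals, but convergence to a solution is again proved for averages. Applied to $I-T$, its geometric assumption reads

$$\sum_k\sup_y\big\{\lambda_k\langle p,y-x^*\rangle-\langle y-Ty,y-x^*\rangle\big\}<\infty$$

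for all normals $p$ to $C$ at solutions $x^*$. If $p\ne0$, the choice $y=x^*+\lambda_kp/4$ shows that this forces $\sum\lambda_k^2<\infty$. For such steps, (3) can fail. Non-ergodic convergence is known for a related scheme with an added viscosity term, under an error bound to which the parameters are tuned [13].

Call a sequence of steps *reliable* for a class of problems if, on each problem of the class, every weak cluster point of every bounded run is a solution. For (3) with nonincreasing steps tending to zero, we prove the following. In the first three statements $A$ is monotone and Lipschitz.

1. For mappings $T$ with a Hölder error bound, the steps are reliable if and only if $\sum\lambda_k^2=\infty$. This covers every semialgebraic $T$, and the condition does not involve the Hölder exponent.
2. For arbitrary $T$ and $H$, steps with $\lambda_k-\lambda_{k+1}=O(\lambda_k/k)$ are reliable if and only if $k\lambda_k^2\to\infty$. The same holds for (2) with cocoercive $A$. Below this threshold both methods can fail even when $A$ is constant.
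3. For arbitrary $T$ on $\mathbb R^m$, $m\geq2$, the steps $(k+1)^{-\alpha}$, $\alpha>0$, are reliable if and only if $\alpha\le1/2$.
4. For pseudomonotone Lipschitz $A$ on $\mathbb R^3$, no sequence is reliable.

In $\mathbb R^m$ we also derive boundedness of the runs from conditions on the data.

The condition $\sum\lambda_k^2=\infty$ is that of Brézis and Lions [14] for the proximal point method. Their argument uses the decrease of the distance to a solution, which (3) lacks. We compare a run with its own time shifts instead, through a maximum principle in two indices. Doubling the index is classical in semigroup theory [15], and our cross term is modeled on hypocoercivity arguments [16]. To prove (4) we use iterative regularization [17], in the analysis only.

Section 2 collects the tools. Section 3 proves the convergence theorems, and Section 4 gives the examples that make them sharp.

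## 2. Preliminaries

We write $P_W$ and $N_W$ for the projection onto, and the normal cone to, a closed convex set $W$. The mapping $A$ is called:

1. *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$;
2. *cocoercive* if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ for some $\beta>0$ and all $x,y$;
3. *pseudomonotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$.

We call $T$ *Hölder regular* if on each bounded set
$$\mathrm{dist}(x,C)\le K\|x-Tx\|^\theta$$
for some $K>0$ and $\theta\in(0,1]$. The mapping $2P_C-I$ is Hölder regular. By the Łojasiewicz inequality [18, Corollary 2.6.7], so is every semialgebraic nonexpansive mapping of $\mathbb R^m$ with a fixed point.

The following facts can be found in [19].

(i) The mapping $S$ is firmly nonexpansive:
$$\|Su-Sv\|^2+\|(I-S)u-(I-S)v\|^2\le\|u-v\|^2. \tag{5}$$
If $u^k\rightharpoonup u$ and $u^k-Su^k\to0$, then $u\in C$.

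(ii) If $M$ is maximal monotone, then $J=(I+M)^{-1}$ is firmly nonexpansive, $2J-I$ is nonexpansive, and $\mathrm{Fix}(J)=M^{-1}(0)$. The sum $M+N_W$ is maximal monotone if the interior of $W$ meets the domain of $M$.

(iii) A continuous monotone $A$ is maximal monotone, and
$$\|(I+\lambda A)^{-1}x-(I+\mu A)^{-1}x\|\le|\lambda-\mu|\,\|Ax\|\qquad(\lambda,\mu>0).$$
A point $x\in C$ solves (1) if and only if $\langle Ac,x-c\rangle\le0$ for all $c\in C$ (Minty).

(iv) For $w\in H$ and $\lambda>0$, the equation $c-Sc=\lambda(w-c)$ has a unique solution, which tends to $P_Cw$ as $\lambda\to0$ (Browder).

**Lemma 2.1.** *Let $a_k,e_k,r_k\ge0$, with $a_k\to0$, $\sum a_k=\infty$ and $\sum e_k<\infty$, and let $\rho>0$. Then $\limsup r_k\le\rho$ in each of the following cases:*

(a) *$r_{k+1}\le\max\{\rho,\ r_k-a_k+e_k\}$ for all large $k$;*

(b) *$r_{k+1}\le(1-a_k)r_k+a_k\rho$ for all large $k$.*

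*Proof.* In case (a), $r_n\le\rho$ for arbitrarily large $n$, since otherwise $r_k\to-\infty$. After such an index, $r_k\le\rho+\sum_{l\ge n}e_l$. In case (b), $(r_{k+1}-\rho)_+\le(1-a_k)(r_k-\rho)_+$. ∎

## 3. Main Results

**Assumption 3.1.**

(A1) $A$ is monotone and $L$-Lipschitz continuous on $H$.

(A2) $T$ is nonexpansive and $C=\mathrm{Fix}(T)\ne\emptyset$.

(A3) The steps $\lambda_k$ are positive and nonincreasing, and tend to zero.

We write out (3), which is Algorithm 2 of [5]. It does not use $L$.

**Algorithm 1.**

**Step 0.** Choose $x^0\in H$ and set $k=0$.

**Step 1.** Compute
$$y^{k+1}=x^k-\lambda_kAx^k,\qquad z^{k+1}=x^k-\lambda_kAy^{k+1},\qquad x^{k+1}=Sz^{k+1}.$$

**Step 2.** Increase $k$ by one and return to Step 1.

Put $t_k:=\sum_{l<k}\lambda_l$. Throughout this section, indices are so large that $k\ge1$, $\lambda_k\le1$ and $\lambda_kL\le1$. For every $c\in H$, expanding the square gives
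$$\|z^{k+1}-c\|^2=\|x^k-c\|^2-2\lambda_k\langle Ay^{k+1},y^{k+1}-c\rangle+\lambda_k^2\big(\|Ay^{k+1}-Ax^k\|^2-\|Ax^k\|^2\big).$$
Since $\|Ay^{k+1}-Ax^k\|\le\lambda_kL\|Ax^k\|$, we obtain
$$\|z^{k+1}-c\|^2\le\|x^k-c\|^2-2\lambda_k\langle Ay^{k+1},y^{k+1}-c\rangle, \tag{6}$$
$$\|y^{k+1}-z^{k+1}\|\le L\lambda_k^2\|Ax^k\|. \tag{7}$$
For $c\in C$, (5) and (6) yield
$$\|z^{k+1}-c\|^2\le\|z^k-c\|^2-\|z^k-x^k\|^2-2\lambda_k\langle Ay^{k+1},y^{k+1}-c\rangle. \tag{8}$$

The condition $\lambda_k-\lambda_{k+1}=O(\lambda_k^3)$ implies $\sum\lambda_k^2=\infty$. Indeed, it gives $\lambda_{k+1}=\lambda_k(1-O(\lambda_k^2))$, while $\lambda_k\to0$.

### 3.1. Convergence without condition (4)

**Theorem 3.2.** *Let Assumption 3.1 hold, together with one of the following:*

(a) *$T$ is Hölder regular and $\sum\lambda_k^2=\infty$;*

(b) *$H=\mathbb R^m$ and $\lambda_k-\lambda_{k+1}=O(\lambda_k^3)$.*

*Then every weak cluster point of a bounded run of Algorithm 1 solves* (1).

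*Proof.* Let $R>0$ bound the norms of all $x^k,y^k,z^k$, and let $G>0$ bound the norms of their images under $A$. Constants in $O(\cdot)$ never depend on the indices. Put
$$b_k:=\|z^k-x^k\|,\qquad d_k:=\sup_{l\ge k}\mathrm{dist}(z^l,C),\qquad\kappa_k:=d_k+\sqrt{\lambda_k}.$$
The proof consists of four claims.

**Claim 1:** *$b_k=O(\lambda_n^{1/4})$ whenever $t_k\ge t_n+1$. Moreover, $b_k\to0$ and $\kappa_k\to0$.*

Both $S$ and $I-S$ are nonexpansive, so
$$b_{l+1}\le\|x^l-Sx^l\|+\|z^{l+1}-x^l\|\le b_l+G\lambda_l.$$
Let $\ell=\lceil\lambda_n^{-1/2}\rceil$. Then $\ell\le k-n$, because $k-n\ge1/\lambda_n$. Summing (8) over $k-\ell\le l<k$ gives $\sum b_l^2=O(1)$. Hence one of these $b_l$ is $O(\ell^{-1/2})$, and
$$b_k\le b_l+G\ell\lambda_n=O(\lambda_n^{1/4}).$$
As $t_k\to\infty$, we get $b_k\to0$. Then $d_k\to0$, by Hölder regularity in case (a) and by compactness in case (b). This proves Claim 1.

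For $c\in C$ we have $\|z^{k+1}-c\|\le\|z^k-c\|+G\lambda_k$. Taking $c=P_Cz^l$ gives
$$\|z^{l'}-z^l\|\le2d_i+G(t_{l'}-t_l)\qquad(i\le l\le l'). \tag{9}$$

Now fix $\rho>0$, and set $\tau=1+4R^2/\rho$ and $\varepsilon=\min\{1,\rho/(R\tau)^2\}$. For $j\ge i$ define
$$Q_{ij}:=\sum_{l=i}^{j-1}\lambda_l^2z^{l+1},\qquad\Psi(i,j):=\tfrac12\|z^j-z^i\|^2-\rho(t_j-t_i)-\varepsilon\langle z^j-z^i,Q_{ij}\rangle.$$
Since $\|Q_{ij}\|\le R\lambda_i(t_j-t_i)$, for large $i$ we have
$$-\tfrac32\rho(t_j-t_i)\le\Psi(i,j)-\tfrac12\|z^j-z^i\|^2\le-\tfrac12\rho(t_j-t_i). \tag{10}$$
Thus $\Phi_i:=\max_{j\ge i}\Psi(i,j)$ exists and is nonnegative, and each maximizer satisfies $t_j-t_i\le\tau-1$. Let $i^*$ be the largest index with $t_{i^*}\le t_i+\tau$.

**Claim 2:** *There is a constant $M$ such that, for all large $i$,*
$$\Phi_{i+1}\le\max\Big\{\rho,\ \Phi_i-\tfrac12\varepsilon\rho\lambda_i^2+M\kappa_i(\lambda_i-\lambda_{i^*})\Big\}. \tag{11}$$

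Suppose that $\Phi_{i+1}=\Psi(i+1,j+1)>\rho$. Then $i<j\le i^*$. Write
$$u=z^j-z^i,\quad v=x^j-x^i,\quad u^+=z^{j+1}-z^{i+1},\quad g=\langle Az^{j+1},u^+\rangle.$$
By (10), $\|u^+\|^2\ge2\rho$.

We first move both indices back by one. By (7),
$$v-u^+=\lambda_i(Az^{j+1}-Az^{i+1})-(\lambda_i-\lambda_j)Az^{j+1}+O(\lambda_i^3).$$
Monotonicity therefore gives $\langle v-u^+,u^+\rangle\ge-(\lambda_i-\lambda_j)g-O(\lambda_i^3)$. We also have
$$\|u^+\|^2=\|v\|^2-\|v-u^+\|^2-2\langle v-u^+,u^+\rangle,$$
and $\|v\|^2\le\|u\|^2-\|u-v\|^2$ by (5). It follows that
$$\tfrac12\|u^+\|^2-\tfrac12\|u\|^2\le-\tfrac14\|u^+-u\|^2+(\lambda_i-\lambda_j)g+O(\lambda_i^3). \tag{12}$$
Next, $Q_{i+1,j+1}-Q_{ij}=\lambda_i^2u^+-(\lambda_i^2-\lambda_j^2)z^{j+1}$. Hence
$$\langle u^+,Q_{i+1,j+1}\rangle-\langle u,Q_{ij}\rangle\ge2\rho\lambda_i^2-R\tau\lambda_i\|u^+-u\|-4R^2\lambda_i(\lambda_i-\lambda_j). \tag{13}$$
By the choice of $\varepsilon$,
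$$\varepsilon R\tau\lambda_i\|u^+-u\|-\tfrac14\|u^+-u\|^2\le\varepsilon^2R^2\tau^2\lambda_i^2\le\varepsilon\rho\lambda_i^2.$$
Combining this with (12) and (13), for large $i$ we get
$$\Psi(i+1,j+1)-\Psi(i,j)\le-\tfrac12\varepsilon\rho\lambda_i^2+(\lambda_i-\lambda_j)(g+\rho+4R^2\lambda_i). \tag{14}$$

To bound $g+\rho$, we move only the second index. By (9) and $\|u^+\|^2\ge2\rho$, we have $t_{j+1}-t_{i+1}\ge\kappa_i$ for large $i$. Since $\lambda_i\le\kappa_i$, there is an index $n$ with $i+1\le n\le j$ and
$$\sigma:=t_{j+1}-t_n\in[\kappa_i,2\kappa_i].$$
Let $c=P_Cz^{i+1}$, so that $\|c-z^{i+1}\|\le\kappa_i$. For $n\le l\le j$, (7) and (9) give $\|y^{l+1}-z^{j+1}\|=O(\kappa_i)$. Consequently $\langle Ay^{l+1},y^{l+1}-c\rangle=g+O(\kappa_i)$. Summing (8) over these $l$ yields
$$\tfrac12\|z^{j+1}-c\|^2-\tfrac12\|z^n-c\|^2\le-\sigma g+O(\kappa_i^2).$$
Replacing $c$ by $z^{i+1}$ changes the left side by $\langle z^{j+1}-z^n,c-z^{i+1}\rangle=O(\kappa_i^2)$. The cross terms in $\Psi(i+1,j+1)$ and $\Psi(i+1,n)$ are $O(\lambda_i)=O(\kappa_i^2)$. As $j+1$ is a maximizer,
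$$0\le\Psi(i+1,j+1)-\Psi(i+1,n)\le-\sigma(g+\rho)+O(\kappa_i^2).$$
Thus $g+\rho\le O(\kappa_i)$. Inserting this in (14), and using $\Psi(i,j)\le\Phi_i$ and $j\le i^*$, proves Claim 2.

**Claim 3:** *For every $\tau'>0$,*
$$\max\{\|z^j-z^i\|:\ 0\le t_j-t_i\le\tau'\}\to0\qquad(i\to\infty). \tag{15}$$

In case (b), $\lambda_i-\lambda_{i^*}=O\big(\sum_{l=i}^{i^*-1}\lambda_l^3\big)=O(\lambda_i^2)$. The last term in (11) is then $o(\lambda_i^2)$.

In case (a), we show that this term is summable. For an integer $s$, let $n_s$ be the first index with $t_{n_s}\ge s$. Put $\mu_s=\lambda_{n_s}$, $p=\lceil\tau\rceil+1$ and $\gamma=\theta/4$, where $\theta$ is the Hölder exponent on the ball of radius $R$.

Let $s$ be large and $s\le t_i<s+1$. Then $t_i\ge t_{n_{s-2}}+1$, so Claim 1 gives $\kappa_i=O(\mu_{s-2}^\gamma)$. Also $\lambda_i\le\mu_{s-2}$ and $\lambda_{i^*}\ge\mu_{s+p}$, whence
$$\lambda_i-\lambda_{i^*}\le\lambda_i\big(1-\mu_{s+p}/\mu_{s-2}\big).$$
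The steps $\lambda_i$ with $s\le t_i<s+1$ add up to at most $2$. Since $\gamma(1-r)\le1-r^\gamma$ on $[0,1]$,
$$\sum_{s\le t_i<s+1}\kappa_i(\lambda_i-\lambda_{i^*})=O\big(\mu_{s-2}^\gamma-\mu_{s+p}^\gamma\big).$$
The sum of the right side over $s$ telescopes.

In both cases Lemma 2.1(a) gives $\limsup\Phi_i\le\rho$. By (10), the upper limit of the square of the maximum in (15) is at most $2\rho+3\rho\tau'$. Since $\rho$ is arbitrary, Claim 3 follows.

**Claim 4:** *Every weak cluster point of $\{x^k\}$ solves* (1).

Since $b_k\to0$, the sequences $\{x^k\}$ and $\{z^k\}$ have the same weak cluster points, and these lie in $C$. Fix $c\in C$. For each large $i$ choose $j$ with $1\le t_j-t_i\le2$. By monotonicity, (7) and (15), uniformly in $i\le l<j$,
$$\langle Ay^{l+1},y^{l+1}-c\rangle\ge\langle Ac,z^i-c\rangle-o(1).$$
Also $\|z^i-c\|^2-\|z^j-c\|^2\to0$. Summing (8) gives $\limsup_i\langle Ac,z^i-c\rangle\le0$, and fact (iii) completes the proof. ∎

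**Remark 3.3.** Property (15) is an integrated form of (4). The argument of [5] shows that (4) itself suffices for any bounded run under Assumption 3.1. Indeed, (6) gives
$$2\lambda_k\langle Ac,y^{k+1}-c\rangle\le\|x^k-c\|^2-\|x^{k+1}-c\|^2=o(\lambda_k)\qquad(c\in C),$$
and $\|x^k-Sx^k\|\le\|x^k-x^{k+1}\|+\|z^{k+1}-x^k\|\to0$. Facts (i) and (iii) then apply.

### 3.2. Steps that imply condition (4)

**Theorem 3.4.** *Let Assumption 3.1 hold, together with one of the following:*

(a) *$\lambda_k-\lambda_{k+1}=o(\lambda_k^3)$;*

(b) *$H=\mathbb R^m$ and $\lambda_k-\lambda_{k+1}=O(\lambda_k^3)$.*

*Then every bounded run of Algorithm 1 satisfies* (4), *and its weak cluster points solve* (1). *In case* (a), *every run, bounded or not, satisfies*
$$\|z^{k+1}-z^k\|=o(\lambda_kR_k),\qquad R_k:=1+\max_{1\le l\le k}\|z^l\|. \tag{16}$$

*Proof.* Let $J_k=(I+\lambda_kA)^{-1}$ and $F_k=I-J_kS$. Since $z^{k+1}=J_k(z^{k+1}+\lambda_kAz^{k+1})$, (7) gives
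$$z^{k+1}=z^k-F_kz^k+e^k,\qquad\|e^k\|\le L^2\lambda_k^3\|Ax^k\|.$$
Applying (5) to $S$ and to $J_k$ gives $\|J_kSu-J_kSv\|^2\le\|u-v\|^2-\frac12\|F_ku-F_kv\|^2$, that is,
$$2\langle F_ku-F_kv,u-v\rangle\ge\tfrac32\|F_ku-F_kv\|^2. \tag{17}$$
Let $\varepsilon>0$ and $\mu_k=\varepsilon\lambda_k^2$, and let $\{a^k\}\subset H$ be a sequence to be chosen. Define
$$p^k=F_kz^k+\mu_k(z^k-a^k),\qquad f^k=e^k+\mu_k(z^k-a^k),$$
$$h^k=(F_{k+1}-F_k)z^{k+1}+(\mu_{k+1}-\mu_k)(z^{k+1}-a^{k+1})-\mu_k(a^{k+1}-a^k).$$
By fact (iii), the first term of $h^k$ has norm at most $(\lambda_k-\lambda_{k+1})\|Ax^{k+1}\|$.

**Claim:** *If $\mu_k\le1/8$, then*
$$\|p^{k+1}\|^2\le\Big(1-\frac{\mu_k}4\Big)\|p^k\|^2+6\|f^k\|^2+\frac5{\mu_k}\|h^k\|^2. \tag{18}$$

Put $d=z^{k+1}-z^k$, $w=F_kz^{k+1}-F_kz^k$ and $v=w+\mu_kd$. Then $p^k=f^k-d$ and $p^{k+1}=p^k+v+h^k$. From (17) and $\|v\|^2\le\frac65\|w\|^2+6\mu_k^2\|d\|^2$ we get
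$$2\langle v,d\rangle\ge\tfrac32\|w\|^2+2\mu_k\|d\|^2\ge\tfrac54\|v\|^2+\mu_k\|d\|^2.$$
Using also $\|d\|^2\ge\frac12\|p^k\|^2-\|f^k\|^2$, we find
$$\|p^k+v\|^2-\|p^k\|^2\le2\langle v,f^k\rangle-\tfrac14\|v\|^2-\mu_k\|d\|^2\le5\|f^k\|^2-\tfrac12\mu_k\|p^k\|^2.$$
The inequality $\|p^{k+1}\|^2\le(1+\mu_k/4)\|p^k+v\|^2+(1+4/\mu_k)\|h^k\|^2$ now gives (18).

*Case* (a). Take $a^k=0$. Since $\|Ax^k\|=O(R_k)$, we have
$$\|f^k\|\le(\varepsilon+o(1))\lambda_k^2R_k,\qquad\|h^k\|=o(\lambda_k^3R_{k+1}),\qquad\lambda_k^2/\lambda_{k+1}^2=1+o(\lambda_k^2).$$
As $R_k\le R_{k+1}$, the numbers $r_k=\|p^k\|^2/(\lambda_kR_k)^2$ eventually satisfy
$$r_{k+1}\le(1-\varepsilon\lambda_k^2/5)r_k+7\varepsilon^2\lambda_k^2.$$
Lemma 2.1(b) gives $\limsup r_k\le35\varepsilon$. Since $z^{k+1}-z^k=f^k-p^k$ and $\varepsilon$ is arbitrary, (16) follows.

*Case* (b). Choose $\delta,G>0$ with $\lambda_k-\lambda_{k+1}\le\delta\lambda_k^3$ and $\|Ax^k\|\le G$. From some large index on, define $a^{k+1}=(1-\lambda_k)a^k+\lambda_kz^k$, starting at $0$.

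For $n<k$, the point $a^k$ is a convex combination of $a^n,z^n,\dots,z^{k-1}$, in which $a^n$ has weight at most $e^{-(t_k-t_n)}$. Hence (15) implies $z^k-a^k\to0$. It follows that
$$\|f^k\|=o(\lambda_k^2),\qquad\|h^k\|\le(G\delta+o(1))\lambda_k^3,\qquad\lambda_k^2/\lambda_{k+1}^2\le1+(2\delta+o(1))\lambda_k^2.$$
For $\varepsilon>40\delta$, the numbers $r_k=\|p^k\|^2/\lambda_k^2$ eventually satisfy
$$r_{k+1}\le(1-\varepsilon\lambda_k^2/5)r_k+6G^2\delta^2\lambda_k^2/\varepsilon.$$
So $\limsup r_k\le30G^2\delta^2/\varepsilon^2$. Letting $\varepsilon\to\infty$ gives $\|z^{k+1}-z^k\|=o(\lambda_k)$.

In both cases, (4) follows for bounded runs from $\|x^{k+1}-x^k\|\le\|z^{k+1}-z^k\|$. Remark 3.3 gives the assertion on cluster points. ∎

**Corollary 3.5.** *Let Assumption 3.1 hold, let $A$ be cocoercive, and let $\lambda_k-\lambda_{k+1}=o(\lambda_k^3)$. Then every bounded run of* (2) *satisfies* (4), *and its weak cluster points solve* (1).

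*Proof.* Put $z^{k+1}=x^k-\lambda_kAx^k$. For large $k$, the mapping $I-\lambda_kA$ is firmly nonexpansive. The proof of case (a) applies with this mapping in place of $J_k$ and with $e^k=0$. Inequality (6) holds with $x^k$ in place of $y^{k+1}$, up to a term $O(\lambda_k^2)$, which does not affect Remark 3.3. ∎

In finite dimensions, boundedness of the run can also be replaced by conditions on the data.

**Corollary 3.6.** *Let $H=\mathbb R^m$ and let Assumption 3.1 hold. Suppose that either*

(a) *$C$ is bounded and one of the two conditions of Theorem 3.2 holds; or*

(b) *$Sol(A,C)$ is nonempty and bounded, and $\lambda_k-\lambda_{k+1}=o(\lambda_k^3)$.*

*Then $\mathrm{dist}(x^k,Sol(A,C))\to0$ for every run of Algorithm 1.*

*Proof.* It suffices to show that $\{z^k\}$ is bounded.

(a) Fix $c\in C$, and choose $r$ so that $C$ lies in the open ball of radius $r$ about $c$. By (5) and compactness, there is $\delta>0$ with $\|Sz-c\|\le r-\delta$ whenever $\|z-c\|=r$. Comparing a point outside the ball with its radial projection onto the sphere, we get
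$$\|Sz-c\|\le\max\{r,\|z-c\|-\delta\}\qquad\forall z.$$
By (6), monotonicity and $\|y^{k+1}-c\|\le2\|x^k-c\|+\lambda_k\|Ac\|$,
$$\|z^{k+1}-c\|\le\|x^k-c\|+2\lambda_k\|Ac\|.$$
Thus $\|z^{k+1}-c\|\le\max\{r+\delta,\|z^k-c\|\}$ for large $k$.

(b) Suppose that $\{z^k\}$ is unbounded. Along a subsequence, $s_k:=\|z^{k+1}\|\ge\max_{l\le k}\|z^l\|$, $s_k\to\infty$, and $z^{k+1}/s_k$ tends to a unit vector $e$. Then $x^k/s_k\to e$ and $y^{k+1}/s_k\to e$ as well.

Fix $w\in\mathbb R^m$ and let $c_k-Sc_k=\lambda_k(w-c_k)$, so that $c_k\to P_Cw$. We have
$$\|z^k-c_k\|^2\ge\|x^k-Sc_k\|^2\ge\|x^k-c_k\|^2+2\lambda_k\langle w-c_k,x^k-c_k\rangle.$$
Together with (6), monotonicity and $\|z^k\|\le\|z^{k+1}\|$, this gives
$$\lambda_k\langle w-c_k,x^k-c_k\rangle+\lambda_k\langle Ac_k,y^{k+1}-c_k\rangle\le\langle c_k,z^{k+1}-z^k\rangle.$$
By (16), the right side is $o(\lambda_ks_k)$. Therefore $\langle w-P_Cw+AP_Cw,e\rangle\le0$.

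Take $w=c+t\nu$ with $c\in C$, $\nu\in N_C(c)$ and $t\ge0$. We obtain $\langle Ac,e\rangle\le0$ and $\langle\nu,e\rangle\le0$. Since $C$ is the intersection of its supporting half-spaces, $e$ is a recession direction of $C$. By fact (iii), $x^*+te$ is a solution for every solution $x^*$ and every $t\ge0$. This contradicts the boundedness of $Sol(A,C)$. ∎

## 4. Examples and Sharpness

In this section $\{\lambda_k\}$ is a given sequence satisfying (A3).

**Example 1** (square-summable steps). This is the classical rotation example. Let $H=\mathbb C\cong\mathbb R^2$, $T=I$ and $Ax=\mathrm ix$. The only solution is $0$, and
$$|x^{k+1}|^2=(1-\lambda_k^2+\lambda_k^4)|x^k|^2.$$
If $\sum\lambda_k^2<\infty$ and $x^0\ne0$, then $|x^k|$ has a positive finite limit. No cluster point is a solution.

**Example 2** (a constant mapping). *Suppose that $\liminf k\lambda_k^2<\infty$. Then there are a separable Hilbert space, a constant mapping $A$, and a nonexpansive $T$ whose fixed point set is a half-line, with the following property. Problem* (1) *has a unique solution, and some bounded run of* (3) *does not converge weakly to it.*

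For constant $A$, the iterations (2) and (3) coincide. If $\sum\lambda_k<\infty$, take $H=\mathbb R$, $Tx=|x|$, $A\equiv1$ and $x^0=1+\sum\lambda_k$. From now on assume $t_k\to\infty$, and fix $\Lambda>0$ such that $\sqrt N\lambda_N\le\Lambda$ for infinitely many $N$.

We use a gliding hump construction. In each block, the early steps create a wave with speed of order $N^{-1/2}$. The wave survives for $N$ iterations, then hits an inclined wall and pushes the run away from the solution.

*One block.* In $L^2(\mathbb R)$ put $(U_ag)(s)=g(s-a)$ and $\|g\|_*=\|g\|+\|g''\|$. Fix a smooth $\phi\ge0$, supported in $[0,1]$, with $\int\phi=1$ and $\phi(s)=\phi(1-s)$. Set
$$f=U_1\phi-\phi,\qquad\beta=\|\phi\|_*\ge1,\qquad K=8\sqrt\beta.$$
For $N$ as above, put $q=\lceil K\sqrt N\rceil$ and $\nu=1/q$, so that $q\lambda_N\le2K\Lambda$. Take $N$ so large that $q\le N$ and $t_q\ge16K\Lambda\beta$.

The operator $Dg=\nu g'+\nu^2g$, with domain $H^1(\mathbb R)$, is maximal monotone, and $\langle Dg,g\rangle=\nu^2\|g\|^2$. Let $J=(I+D)^{-1}$, and let $h$ be the indicator function of $[\nu N+2,\nu N+3]$. Call $\{u^k\}$ *admissible* if $u^0=0$ and
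$$u^{k+1}=J\Big(u^k+\frac{\lambda_k}{t_q}f-p_kh\Big),$$
where $p_k\ge0$, and $p_k>0$ only if $\langle u^{k+1},h\rangle\ge1/8$.

**Claim 1:** *Every admissible sequence satisfies*
$$\|u^k\|\le\min\{2\beta+1,\ 2\beta t_k/t_q\}\qquad(k\le N), \tag{19}$$
$$\langle u^{N+q},h\rangle\ge\frac7{16}-\sum_{k=N}^{N+q-1}p_k. \tag{20}$$

Starting from $v^0=w^0=0$, define
$$v^{k+1}=J(v^k+\lambda_kf/t_q),\qquad w^{k+1}=U_\nu(w^k+\lambda_kf/t_q).$$
Both $\|v^k\|$ and $\|w^k\|_*$ are at most $2\beta t_k/t_q$. For $k\ge q$, collecting equal translates gives
$$t_qw^k=\sum_{l<q}\lambda_lU_{\nu(k-l)+1}\phi-\sum_{l<k}c_lU_{\nu(k-l)}\phi. \tag{21}$$
Here $c_l=\lambda_l-\lambda_{l+q}$ if $l+q<k$, and $c_l=\lambda_l$ otherwise. These coefficients are nonnegative and add up to $t_q$. Hence $\|w^k\|_*\le2\beta$ for all $k$.

By Taylor's formula, $\|U_\nu g-Jg\|\le\|(I+D)U_\nu g-g\|\le\nu^2\|g\|_*$. Thus
$$\|v^k-w^k\|\le2\beta k\nu^2\le1/16\qquad(k\le2N).$$

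The function $w^k$ vanishes to the right of $\nu k+2$, so $\langle w^k,h\rangle=0$ for $k\le N$. For $k=N+q$, only the first sum in (21) contributes to $\langle w^k,h\rangle$. Chebyshev's sum inequality gives
$$\langle w^{N+q},h\rangle=\sum_{l<q}\frac{\lambda_l}{t_q}\int_{l/q}^1\phi\ \ge\ \frac1q\sum_{l<q}\int_{l/q}^1\phi\ \ge\ \int_0^1s\phi(s)\,ds=\frac12.$$
Consequently $\langle v^k,h\rangle\le1/16$ for $k\le N$, and $\langle v^{N+q},h\rangle\ge7/16$.

If $k<N$ and $u^k=v^k$, then
$$\langle u^{k+1},h\rangle=\langle v^{k+1},h\rangle-p_k\langle Jh,h\rangle\le1/16,$$
which forces $p_k=0$. So $u^k=v^k$ for $k\le N$, and (19) follows. Finally $\|u^{N+q}-v^{N+q}\|\le\sum_{k=N}^{N+q-1}p_k$, which gives (20).

**Claim 2:** *Every admissible sequence satisfies $\|u^k\|\le2\beta+2$, and $u^k\to0$ uniformly over admissible sequences.*

Let $g=D^{-1}f/t_q$. Since $|e^{-\mathrm i\omega}-1|\le q\,|\nu^2+\mathrm i\nu\omega|$, Plancherel's theorem gives $\|g\|\le q\beta/t_q$. Hence $\lambda_N\|g\|\le1/8$. For $k\ge N$,
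$$(I+D)(u^{k+1}-\lambda_kg)=u^k-\lambda_kg-p_kh,\qquad p_k\langle h,u^{k+1}-\lambda_kg\rangle\ge0.$$
Take the inner product of the first relation with $u^{k+1}-\lambda_kg$. For $\delta_k=\|u^k-\lambda_kg\|$ we obtain
$$\delta_{k+1}\le\frac{\delta_k}{1+\nu^2}+(\lambda_k-\lambda_{k+1})\|g\|.$$
Together with (19), this proves Claim 2.

*Assembling the blocks.* By (19) and Claim 2, we can choose $1=k_0<N_1<k_1<N_2<\cdots$ inductively so that the block with parameter $N_j$ has two properties:

- $2\beta t_{k_{j-1}}/t_{q_j}\le2^{-j}$;
- its admissible sequences satisfy $\|u^k\|\le2^{-j}$ unless $k_{j-1}<k<k_j$.

Let $H=\mathbb R\oplus\bigoplus_{j\ge1}L^2(\mathbb R)$, with elements $x=(\xi,u_1,u_2,\dots)$. The operator $\mathcal Dx=(0,D_1u_1,D_2u_2,\dots)$, on its natural domain, is maximal monotone. Put
$$W=\{x:\ \xi\ge0,\ \ \xi\ge\langle u_j,h_j\rangle-\tfrac18\ \ \forall j\}.$$
The point $(1,0,0,\dots)$ is interior to $W$. By fact (ii), $S=(I+\mathcal D+N_W)^{-1}$ is defined on $H$, and $T=2S-I$ is nonexpansive.

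If $0\in\mathcal Dx+N_W(x)$, pairing with $x$ and using $0\in W$ gives $\sum\nu_j^2\|u_j\|^2\le0$. Therefore $C=\{(\xi,0,0,\dots):\xi\ge0\}$. Define
$$A\equiv\big(\gamma,-f/t_{q_1},-f/t_{q_2},\dots\big),\qquad\gamma=\frac1{16K\Lambda}.$$
This vector lies in $H$ by the first property above. The unique solution of (1) is $0$.

Start the run at $x^0=0$. Near any point, all but finitely many constraints of $W$ follow from $\xi\ge0$. So $N_W$ is generated by the normals of the finitely many active constraints. Thus there are multipliers $p_{j,k}\ge0$, vanishing unless their constraint is active at $x^{k+1}$, such that
$$\xi^{k+1}=\xi^k-\gamma\lambda_k+\sum_{j\ge0}p_{j,k},\qquad u_j^{k+1}=J_j\Big(u_j^k+\frac{\lambda_k}{t_{q_j}}f-p_{j,k}h_j\Big).$$
Here $p_{0,k}$ belongs to the constraint $\xi\ge0$.

Each sequence $\{u_j^k\}_k$ is admissible, so $\sum_j\|u_j^k\|^2\le(2\beta+2)^2+1$. If $\xi^{k+1}>\xi^k$, then a constraint with $j\ge1$ is active, and $\xi^{k+1}\le2\beta+2$. The run is therefore bounded.

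Finally, let $n=N_j+q_j$ and $\Pi=\sum_{k=N_j}^{n-1}p_{j,k}$. The equation for $\xi$ gives
$$\xi^n\ge\Pi-\gamma q_j\lambda_{N_j}\ge\Pi-\tfrac18.$$
From $x^n\in W$ and (20) we get $\xi^n\ge\frac5{16}-\Pi$. Adding the two bounds gives $\xi^{N_j+q_j}\ge3/32$ for every $j$. Some weak cluster point is thus not a solution. ∎

**Example 3** (a pseudomonotone mapping). *There are a smooth, Lipschitz, pseudomonotone $A$ on $\mathbb R^3$, a plane $C$ and a number $\lambda_*>0$ with the following property. For $T=2P_C-I$ and any steps in $(0,\lambda_*]$, all runs of* (3) *starting in $C$ are bounded, and almost every one of them has a cluster point that is not a solution.*

Let $C=\{x_3=0\}$ and
$$B(x)=(-x_2,\ x_1-x_3,\ 1+x_2),\qquad Ax=w(x)B(x).$$
Here $w>0$ is smooth, equals $1-3x_2$ near the origin, and equals $1$ outside the unit ball. The linear part of $B$ is skew, so $B$ is monotone and $A$ is pseudomonotone. The mapping $A$ is Lipschitz, and $Sol(A,C)=\{0\}$.

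Let $\Theta_\lambda$ be one step of (3) on $C\cong\mathbb R^2$. For small $\lambda$, it differs from the identity by a smooth contraction, so it is a diffeomorphism. For $\|x\|\ge3$ and small $\lambda$,
$$\Theta_\lambda x=x-\lambda(-x_2,x_1)-\lambda^2(x_1,1+2x_2),$$
$$\|\Theta_\lambda x\|^2=\|x\|^2-\lambda^2(x_1^2+3x_2^2+2x_2)+O(\lambda^3\|x\|^2)\le\|x\|^2.$$
Hence the runs are bounded.

Near the origin, $\Theta_\lambda=I-\lambda a+\lambda^2b+O(\lambda^3)$ in $C^1$, where
$$a(x)=w(x)(-x_2,x_1),\qquad b(x)=-w(x)^2(x_1,1+2x_2)+O(\|x\|^2).$$
The Jacobian of $\Theta_\lambda$ with respect to the measure $d\mu=dx/w$ is
$$\mathcal J(x,\lambda)=\frac{w(x)}{w(\Theta_\lambda x)}\det\Theta_\lambda'(x).$$
Its first-order term in $\lambda$ is $-\lambda w\,\mathrm{div}(a/w)=0$. So $\mathcal J=1+\lambda^2\chi(x,\lambda)$ with $\chi$ continuous. At the origin,
$$\det\Theta_\lambda'(0)=1+4\lambda^2+O(\lambda^3),\qquad w(\Theta_\lambda0)=1+3\lambda^2+O(\lambda^3),$$
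whence $\chi(0,0)=1$. Thus $\mathcal J\ge1$ on a disc $U$ about $0$ for all $\lambda\le\lambda_*$, if $\lambda_*$ is small enough.

Let $E_n$ be the set of values of $x^n$ whose subsequent run stays in $U$ and tends to $0$. Fix $\eta>0$. For $N\ge n$, let $E_{n,N}$ be the subset on which $\|x^k\|\le\eta$ for all $k\ge N$. The map $x^n\mapsto x^N$ is injective and does not decrease $\mu$ on $E_{n,N}$, so
$$\mu(E_{n,N})\le\mu\{\|x\|\le\eta\}.$$
Letting $N\to\infty$ and then $\eta\to0$ gives $\mu(E_n)=0$. Since $x^0\mapsto x^n$ is a diffeomorphism, the starting points of runs converging to $0$ form a null set. ∎

Multiplying $A$ by a small positive constant adapts Example 3 to any bounded sequence of steps. We can now state the exact thresholds.

**Theorem 4.1.** *Let $\{\lambda_k\}$ satisfy* (A3).

(a) *Over all problems satisfying* (A1)–(A2) *with Hölder regular $T$, the steps are reliable for* (3) *if and only if $\sum\lambda_k^2=\infty$.*

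(b) *Suppose that $\lambda_k-\lambda_{k+1}=O(\lambda_k/k)$. Over all problems satisfying* (A1)–(A2) *in Hilbert spaces, the following are equivalent: the steps are reliable for* (3); *every bounded run satisfies* (4); *$k\lambda_k^2\to\infty$. The same equivalences hold for* (2) *over problems with cocoercive $A$.*

(c) *Let $m\ge2$ and $\lambda_k=\lambda_0(k+1)^{-\alpha}$ with $\alpha>0$. Over all problems satisfying* (A1)–(A2) *in $\mathbb R^m$, the following are equivalent: the steps are reliable for* (3); *every bounded run satisfies* (4); *$\alpha\le1/2$.*

(d) *The steps are not reliable for* (3) *over pseudomonotone Lipschitz problems in $\mathbb R^3$.*

*Proof.* Part (a) follows from Theorem 3.2(a) and Example 1.

In (b) and (c), condition (4) implies reliability by Remark 3.3, adapted to (2) as in Corollary 3.5.

In (b), $k\lambda_k^2\to\infty$ gives $\lambda_k-\lambda_{k+1}=o(\lambda_k^3)$. Theorem 3.4(a) and Corollary 3.5 then give (4). Otherwise, Example 2 shows that the steps are not reliable for either method.

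In (c), $\lambda_k-\lambda_{k+1}=O(\lambda_k^3)$ when $\alpha\le1/2$, so Theorem 3.4(b) applies. When $\alpha>1/2$, use Example 1 with $A$ extended by zero.

Part (d) is Example 3. ∎

## 5. Conclusion

For monotone Lipschitz problems, the algorithm of Dinh and Linh needs neither averaging nor hypothesis (4) if its steps decrease slowly enough. Theorem 4.1 gives exact thresholds in three settings. In particular, the steps $(k+1)^{-1/2}$ are reliable in every finite dimension, but can fail in a Hilbert space even for a linear objective. For pseudomonotone problems, no prescribed steps can replace the hypothesis.

Two questions are not settled here. When (1) has several solutions, we prove that all weak cluster points are solutions, but not that the whole sequence converges. For arbitrary $T$ on $\mathbb R^m$ and steps that are not powers of $k$, a gap remains between the necessary condition $\sum\lambda_k^2=\infty$ and the sufficient condition $\lambda_k-\lambda_{k+1}=O(\lambda_k^3)$.
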